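# Learning Polynomial Decoders with Unknown Latent Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe samples of $p(x)$, where $p:\mathbb R^r\to\mathbb R^d$ is an unknown polynomial map of degree $\omega$ and the latent vector $x$ has an unknown density. The latent vector is known to be identifiable up to an affine map when the coefficient matrix of $p$ has full column rank, which requires order $r^\omega$ outputs. We study recovery from fewer outputs, down to $d=O(r)$, and show that its cost is governed by $\kappa=\max\{1,(r^\omega/d)^{1/(\omega-1)}\}$. For almost every decoder and every latent density, we recover both the decoder and the latent variables exactly in $d^{O(\kappa)}$ arithmetic operations. Under Gaussian noise of level $\sigma\to\infty$, the sample complexity is $\sigma^{\Theta(\kappa)}$. Finally, we show that any faster distribution-free algorithm would give a correspondingly faster way to refute random polynomial systems over large prime fields.

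**Contents.** 1. Introduction and Motivation. 2. Preliminaries. *Part I:* 3. The Equations of a Generic Decoder. *Part II:* 4. Recovery from Moments. 5. Sample Complexity under Gaussian Noise. 6. Arithmetic Complexity and Refutation. *Appendix.*

## 1. Introduction and Motivation

Representation learning aims to recover a latent vector $x\in\mathbb R^r$ from observations $y=p(x)\in\mathbb R^d$, when neither the *decoder* $p$ nor the law of $x$ is known. Without further assumptions this is impossible [HP99].

Ahuja, Mahajan, Wang and Bengio [AMWB23] showed that it suffices to restrict the decoder. Suppose that $p$ is a polynomial map of degree $\omega$ whose coefficient matrix has full column rank, and that the support of $x$ has non-empty interior. Then an exact, non-collapsing autoencoder with a polynomial decoder of that degree recovers $x$ up to an affine map. This reduction to linear mixing is the first step of later results in causal representation learning, such as [ZGS+23].

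The theorem leaves two questions open.

- **What happens with fewer outputs?** The rank condition forces $d\ge\binom{r+\omega}{\omega}$ and makes $x$ a linear function of $y$. Yet $2r+1$ outputs already make a generic decoder injective.
- **What does recovery cost?** The autoencoder is the global solution of a non-convex problem, and the theorem bounds neither the time nor the number of samples needed to find it.

The closest algorithmic result is due to Chen, Li, Li and Zhang [CLLZ23]. They learn smoothed homogeneous decoders in polynomial time in two cases: quadratic maps with $d=\widetilde\Omega(r^2)$, and maps of odd degree and constant tensor rank $\ell$ with $d\ge r^{\Theta(\omega\ell)}$. Their moment equations rely on a rotation-invariant latent law. We know of no earlier guarantee for an arbitrary latent density below the full-rank threshold.

We answer both questions for generic decoders, from that threshold down to a number of outputs linear in $r$.

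### 1.1. The Main Result: The Cost of Having Few Outputs

Throughout, $r$ and $\omega\ge2$ are known, and

$$d\ge 33(\omega+1)(r+1),\qquad \kappa:=\max\Big\{1,\ \big(r^\omega/d\big)^{1/(\omega-1)}\Big\}.\tag{1}$$

A *decoder* is a polynomial map $\mathbb R^r\to\mathbb R^d$ of degree at most $\omega$. "Almost every" refers to Lebesgue measure on its coefficients.

**Theorem 1.1.1.** *There are a universal constant $C$ and a deterministic algorithm such that the following holds for almost every decoder $p$ and every latent law $\mu$ with a density. The algorithm uses at most $d^{C\kappa}$ independent samples of $p(x)$, $x\sim\mu$, and at most $d^{C\kappa}$ arithmetic operations. With probability one it returns a decoder $q$ and a polynomial encoder $e:\mathbb R^d\to\mathbb R^r$ of degree at most $C\kappa$ such that*

$$e\circ p=u,\qquad q\circ u=p\tag{2}$$

*for an invertible affine map $u$ of $\mathbb R^r$.*

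For fixed $\omega$, this gives the following running times.

| Number of outputs | Running time |
|---|---|
| $d\ge\delta r^\omega$, any fixed $\delta>0$ | polynomial |
| $d=r^{1+\gamma}$, $0<\gamma<\omega-1$ | $\exp O(r^{1-\gamma/(\omega-1)}\log r)$ |
| $d=\Theta(r)$ | $\exp O(r\log r)$ |

The identities (2) hold on all of $\mathbb R^r$. The encoder therefore remains valid after any intervention on $x$, and any method for linear mixing can be applied to its output.

The second result shows that $\kappa$ is intrinsic to the problem. Suppose that we observe $n$ independent copies of $p(x)+\sigma\xi$, where $\xi\sim N(0,I_d)$ is independent of $x$ and $\sigma\ge1$ is known. We measure the error of a decoder $q$ by

$$\operatorname{err}(q,p):=\inf_u\|q\circ u-p\|,$$

where $u$ ranges over invertible affine maps and $\|\cdot\|$ is the Euclidean norm of the coefficients.

**Theorem 1.1.2.** *For almost every decoder $p$ and every compactly supported $\mu$ with a density, there are constants $K,c,\varepsilon_0>0$, independent of $\sigma$, with the following properties.*

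*(A) For $\varepsilon,\delta\in(0,1)$ and $n\ge K\sigma^{C\kappa}/(\delta\varepsilon^2)$, an estimator computable in $n\,d^{C\kappa}$ operations has error at most $\varepsilon$ with probability at least $1-\delta$. Here $C$ is universal, and the estimator does not depend on $p$ or $\mu$.*

*(B) There is a second model $(p',\mu')$, independent of $\sigma$, with $\frac12\le d\mu'/d\mu\le2$, for which the following holds. Every estimator that has error at most $\varepsilon_0$ with probability at least $2/3$ under both models needs $n\ge c\,\sigma^{\kappa/(8\omega)}$.*

For fixed $\omega$, the exponent of $\sigma$ is thus $\Theta(\kappa)$. It stays bounded as $r$ grows exactly when $d=\Omega(r^\omega)$. As in the high-noise theory of orbit recovery [BBK+23], the constants depend on the model, and we do not bound their growth with the dimension.

Our third result, Theorem 6.1.2, concerns running time without noise. Under a hardness assumption for random polynomial systems, it shows that the exponent in Theorem 1.1.1 is optimal up to a logarithmic factor, among algorithms whose running time does not depend on $\mu$. Theorems 1.1.1 and 1.1.2 are unconditional.

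### 1.2. Part I: Algebraic Problem and Degree Bounds

A polynomial of degree $k$ in the outputs is a polynomial of degree at most $k\omega$ in $x$. We prove that this substitution changes character at degree $k\asymp\kappa$. Below that scale it is injective, so the data satisfy no equation. Above it, the substitution is surjective, so the monomials of degree at most $k$ in the outputs form a new decoder of full column rank.

Powers of generic spaces of forms were studied in [BC18], and projections of Veronese varieties given by monomials in [CMN23]. Here we need the order of the critical degree as $r$ grows, and we obtain it from two constructions. The first places small spaces of affine functions on the vertices of a fault-tolerant graph of the kind studied by Alon and Chung [AC88]. The second is in the spirit of the Shpilka–Volkovich generator [SV15]. The idea of multiplying a subspace by itself until it fills a structured space also underlies the square-code attack in cryptanalysis [Wie10].

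### 1.3. Part II: Algorithmic Problem and Complexity Bounds

Once the substitution is surjective, the moments describe the space of all polynomials in $x$ of bounded degree, in an unknown basis, together with the relations among their products. From these relations we compute the affine vector fields, then the constant vector fields, and then the latent coordinates. This is an affine version of the Lie algebra method of de Graaf, Harrison, Pílniková and Schicho [GHPS06], and it requires only linear systems.

Below the critical degree, a small change of decoder can be hidden from the moments by reweighting the latent law. This gives Theorem 1.1.2(B). For the running time, we let the variance of one latent coordinate tend to zero. An algorithm that still recovers this coordinate must compute an equation of the limiting model.

## 2. Preliminaries

### 2.1. The Substitution Map

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ on $\mathbb R^r$, and let $N_j=\binom{r+j}{j}$ be its dimension. For spaces of polynomials $A$ and $A'$, we write $AA'$ for the span of the products of their elements. This product distributes over sums of spaces, and $\mathcal P_j=\mathcal P_1^{\,j}$.

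**Definition 2.1.1.** The *substitution map* of a decoder $p$ is

$$S_k(p):\mathbb R[y_1,\dots,y_d]_{\le k}\to\mathcal P_{k\omega},\qquad f\mapsto f\circ p.$$

We call $p$ *$k$-saturated* if this map is surjective, and *$k$-free* if it is injective.

A decoder of full column rank is $1$-saturated.

**Lemma 2.1.2.** *Let $p_\theta$ depend polynomially on a parameter $\theta\in\mathbb R^s$. If one member of the family is $k$-saturated, then $p_\theta$ is $k$-saturated on an open set of full measure. The same holds for $k$-freeness.*

*Proof.* Each property states that some minor of $S_k(p_\theta)$ of a given size is nonzero. These minors are polynomials in $\theta$, and one of them is not identically zero. ∎

### 2.2. Moment Matrices and Model of Computation

Call a probability measure $\nu$ on $\mathbb R^r$ *$j$-nondegenerate* if $0<\int h^2d\nu<\infty$ for every nonzero $h\in\mathcal P_j$. The moments of the model $(p,\nu)$ are the values of the functional $\Lambda(f):=\int f\circ p\,d\nu$. We use the standard representation of the mean squared residual of an equation by a moment matrix; see [PPL21] and [Tam26, §7.1].

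**Lemma 2.2.1.** *(i) If $\nu$ is $j$-nondegenerate and $f_1\circ p,\dots,f_s\circ p\in\mathcal P_j$, then the matrix $(\Lambda(f_af_b))$ has kernel $\{c:\sum_ac_a\,f_a\circ p=0\}$.*

*(ii) If $\mu$ has a density, then the empirical measure of $N_j$ independent samples from $\mu$ is almost surely $j$-nondegenerate.*

*Proof.* The matrix in (i) is positive semidefinite, with quadratic form $\int(\sum_ac_a\,f_a\circ p)^2d\nu$. For (ii), consider the elements of $\mathcal P_j$ that vanish at the samples drawn so far. While this space is nonzero, the next sample almost surely lowers its dimension, because the zero set of a nonzero polynomial is null. ∎

Algorithms operate on real numbers. They may use the constants $0$ and $1$, the four arithmetic operations, and sign tests, each at unit cost. They test a divisor before dividing by it.

# Part I. Algebraic Foundations

## 3. The Equations of a Generic Decoder

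### 3.1. A Criterion for Saturation

The following lemma is proved in Appendix A.

**Lemma 3.1.1.** *For every $m\ge1$ there is a graph with $4m$ vertices and at most $33m$ edges in which every set of more than $3m$ vertices contains a path with more than $m$ vertices.*

**Theorem 3.1.2.** *Let $m\ge1$ and $s=\lceil(r+1)/m\rceil$. If*

$$d\ge d_+(m):=33m\binom{2s+\omega-1}{\omega},$$

*then there is a $4m$-saturated decoder whose coordinates are $\omega$-th powers of affine functions. In particular, almost every decoder is $4m$-saturated.*

*Proof.* Choose vectors $a_1,\dots,a_{4m}\in\mathbb R^m$, any $m$ of which form a basis; Vandermonde vectors will do. Fix a linear surjection $\mathbb R^m\otimes\mathbb R^s\to\mathcal P_1$, and let $V_i$ be the image of $a_i\otimes\mathbb R^s$. Then $\dim V_i\le s$, and

$$\sum_{i\in I}V_i=\mathcal P_1\qquad\text{whenever }|I|\ge m.\tag{3}$$

Let $E$ be the edge set of the graph in Lemma 3.1.1, and put

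$$U:=\sum_{\{i,j\}\in E}(V_i+V_j)^\omega .$$

We have $\dim U\le d_+(m)$. By polarization, $U$ is spanned by $\omega$-th powers of affine functions, so $d$ such powers span it. Take them as the coordinates of the decoder. It remains to prove that $U^{4m}=\mathcal P_D$, where $D=4m\omega$.

For $c\in\mathbb N^{4m}$ with $\sum_ic_i=D$, write $V^c=\prod_iV_i^{c_i}$. These spaces span $\mathcal P_D$ by (3). We show that each of them lies in $U^{4m}$. Call an index $i$ *deficient* if $c_i<\omega$.

**I)** We first reduce to the case of fewer than $m$ deficient indices. Suppose that $I$ is a set of $m$ deficient indices. The entries of $c$ have average $\omega$, so $c_j>\omega$ for some $j$. Expanding one factor $V_j$ by (3) gives

$$V^c\subseteq\sum_{i\in I}V^{c-\mathbf e_j+\mathbf e_i}.$$

In every term on the right, the quantity $\sum_l\max\{\omega-c_l,0\}$ has dropped by one. After finitely many such expansions, every term has fewer than $m$ deficient indices.

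**II)** For such a term, more than $3m$ indices are not deficient. They contain a path whose vertex set $I$ has more than $m$ elements. Keep $\omega$ factors $V_i$ for each $i\in I$, and expand all the other factors by (3). This places $V^c$ in a sum of spaces $V^{c'}$, where $c'$ is supported on $I$ and $c'_i\ge\omega$ for all $i\in I$.

**III)** List the $D$ factors of $V^{c'}$ in the order of the path, and cut the list into $4m$ consecutive groups of length $\omega$. Each vertex occupies at least $\omega$ consecutive positions. A group therefore involves either one vertex or two adjacent vertices. In both cases its product lies in $(V_i+V_j)^\omega$ for an edge of the path. Hence $V^{c'}\subseteq U^{4m}$.

The last assertion follows from Lemma 2.1.2. ∎

The special form of this decoder extends the result to neural networks.

**Corollary 3.1.3.** *Consider a fully connected network with biases, activation $t\mapsto t^a$, and $h$ hidden layers, and let $\omega=a^h$. If all hidden widths and the output dimension are at least $d_+(m)$, then the network is $4m$-saturated for almost every choice of weights and biases.*

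*Proof.* Let the first layer compute the affine functions of Theorem 3.1.2, and let the later layers copy coordinates. The resulting network is $4m$-saturated, so Lemma 2.1.2 applies. ∎

### 3.2. Absence of Low-Degree Equations

**Theorem 3.2.1.** *Let $1\le k\le r/2$ and $s=\lfloor r/(2k)\rfloor$. If $d\le k\binom{s+\omega-1}{\omega}$, then almost every decoder is $k$-free.*

*Proof.* Choose $a_1,\dots,a_{2k}\in\mathbb R^k$, any $k$ of which form a basis. Form $2k$ disjoint blocks $x^{(1)},\dots,x^{(2k)}$ of $s$ latent variables, and define

$$p^*(x):=\sum_{b=1}^{2k}a_b\otimes(x^{(b)})^{\otimes\omega}\ \in\ \mathcal V:=\mathbb R^k\otimes\operatorname{Sym}^\omega(\mathbb R^s).$$

Since $\dim\mathcal V\ge d$, it suffices to show that $p^*$ satisfies no nonzero equation of degree at most $k$. Any $d$ of its coordinates then form a $k$-free decoder, and Lemma 2.1.2 applies.

The map $p^*$ is homogeneous, so we need only consider a nonzero homogeneous polynomial $f$ of degree $1\le j\le k$. Let $F$ be its symmetric $j$-linear form, and pick $w_1,\dots,w_j\in\mathcal V$ with $F(w_1,\dots,w_j)\ne0$.

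We replace the $w_i$, one at a time, by vectors $a_{b_i}\otimes z_i^{\otimes\omega}$ with distinct indices $b_i$. At each step at least $k$ indices are unused, and the vectors $a_b\otimes z^{\otimes\omega}$ with unused $b$ span $\mathcal V$. By linearity, one of them keeps the value of $F$ nonzero.

Now set $x^{(b_i)}=t_iz_i$, and set all the other blocks to zero. Then $f(p^*(x))=f(\sum_it_i^\omega w_i)$. The coefficient of $t_1^\omega\cdots t_j^\omega$ in this polynomial is $j!\,F(w_1,\dots,w_j)\ne0$. Thus $f\circ p^*\ne0$. ∎

### 3.3. The Critical Degree

**Corollary 3.3.1.** *Under (1), almost every decoder is $k_-$-free and $k_+$-saturated, where*

$$k_-:=\Big\lfloor\frac{\kappa}{16\omega}\Big\rfloor,\qquad k_+:=4\min\{r+1,\lceil2112\,\kappa\rceil\}.$$

*Proof.* **I)** Put $m=k_+/4$. If $m=r+1$, then $d_+(m)=33(r+1)(\omega+1)\le d$. Otherwise $2112\kappa\le m\le r$, so $\lceil(r+1)/m\rceil\le4r/m$. Since $33\cdot8^\omega\le2112^{\omega-1}$,

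$$d_+(m)\le33m\Big(\frac{8r}{m}\Big)^\omega\le\frac{r^\omega}{\kappa^{\omega-1}}\le d.$$

In both cases Theorem 3.1.2 applies.

**II)** Every decoder is $0$-free, so assume $k:=k_-\ge1$. Then $d=r^\omega/\kappa^{\omega-1}$, and $d\ge r$ gives $\kappa\le r$. Hence $k\le r/2$ and $s=\lfloor r/(2k)\rfloor\ge r/(4k)$. Since $4^\omega\omega!\le(16\omega)^{\omega-1}$,

$$k\binom{s+\omega-1}{\omega}\ge\frac{ks^\omega}{\omega!}\ge\frac{r^\omega}{(16\omega k)^{\omega-1}}\ge d,$$

and Theorem 3.2.1 applies. ∎

# Part II. Algorithms and Complexity Bounds

## 4. Recovery from Moments

### 4.1. Vector Fields from Relations

Fix $D\ge2$, and let $\mathcal R$ be the kernel of the multiplication map $\mathcal P_D\otimes\mathcal P_D\to\mathcal P_{2D}$. Define

$$\mathfrak a:=\{L\in\operatorname{End}(\mathcal P_D):\ L1=0,\ (L\otimes I+I\otimes L)\mathcal R\subseteq\mathcal R\},$$

$$\mathfrak t:=\{L\in\mathfrak a:\ \operatorname{tr}(LL')=0\text{ for all }L'\in\mathfrak a\}.$$

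Neither definition refers to the coordinates $x_1,\dots,x_r$.

**Proposition 4.1.1.** *The space $\mathfrak a$ consists of the operators $(Xx+w)\cdot\nabla$, with $X\in\mathbb R^{r\times r}$ and $w\in\mathbb R^r$. The space $\mathfrak t$ consists of the operators $w\cdot\nabla$.*

*Proof.* **I)** An affine vector field preserves $\mathcal P_D$ and satisfies the Leibniz rule, so it belongs to $\mathfrak a$.

Conversely, let $L\in\mathfrak a$. If $f,g,fg\in\mathcal P_D$, then $f\otimes g-fg\otimes1\in\mathcal R$. Applying $L\otimes I+I\otimes L$ and multiplying out gives $L(fg)=g\,Lf+f\,Lg$. By induction on monomials, $L=\sum_iv_i\partial_i$ with $v_i=Lx_i$. The polynomial $L(x_i^D)=Dx_i^{D-1}v_i$ has degree at most $D$, so $v_i$ is affine.

**II)** Write $L_X=(Xx)\cdot\nabla$. This operator preserves the degree of homogeneous polynomials, while $w\cdot\nabla$ lowers it. Therefore

$$\operatorname{tr}\big((L_X+w\cdot\nabla)(L_{X'}+w'\cdot\nabla)\big)=\operatorname{tr}(L_XL_{X'}).$$

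This vanishes when $X=0$. For the inner product $\langle x^\alpha,x^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$, the adjoint of $x_j\partial_i$ is $x_i\partial_j$. Thus $L_{X^\top}=L_X^*$, and $\operatorname{tr}(L_XL_{X^\top})>0$ whenever $X\ne0$. ∎

### 4.2. Recovery Algorithm and Correctness

Every matrix whose kernel we need has a rank $\rho$ that is known in advance. We run $\rho$ steps of Gaussian elimination, always pivoting on a remaining entry of largest absolute value. This selects a set $I$ of rows and a set $J$ of columns. We return the basis of the kernel of the rows in $I$ that restricts to the standard basis on the coordinates outside $J$.

Systems of full column rank are solved by their normal equations. If a zero pivot or a singular system occurs, the algorithm returns zero. With these conventions it is also defined on inexact moments.

**Algorithm 4.2.1.** The input is an integer $k\ge1$ and the values of $\Lambda$ on the monomials of degree at most $4k$. Put $D=k\omega$ and $N=N_D$.

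1. Form the moment matrix of the monomials of degree at most $k$. Select $N$ pivot columns, corresponding to monomials $b_1,\dots,b_N$. Represent elements of $\mathcal P_D$ in the basis $b_1\circ p,\dots,b_N\circ p$.
2. Put $G=(\Lambda(b_ib_j))$. For $\deg f\le2k$ with $f\circ p\in\mathcal P_D$, compute the coordinates of $f\circ p$ as
$$G^{-1}\big(\Lambda(fb_j)\big)_{j\le N}.\tag{4}$$
In particular, compute those of $1,p_1,\dots,p_d$.
3. Compute $\mathcal R$ as the kernel of the moment matrix of the $N^2$ products $b_ib_j$. Its rank is $N_{2D}$.
4. Solve the linear equations defining $\mathfrak a$, which has dimension $r(r+1)$. Membership in $\mathcal R$ is expressed through the matrix of Step 3.
5. Compute a basis $L_1,\dots,L_r$ of $\mathfrak t$, the kernel of the trace form on $\mathfrak a$.
6. For each $i\le r$, solve $L_ju_i=\delta_{ij}$ for all $j\le r$, together with $\int u_i\,d\nu=0$, for $u_i\in\mathcal P_D$. Write $u_i=\sum_jc_{ij}\,b_j\circ p$, and set $e_i=\sum_jc_{ij}b_j$.
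7. Compute the products $u^\alpha$, $|\alpha|\le\omega$, by repeated use of (4). Solve $p_a=\sum_\alpha q_{a\alpha}u^\alpha$ for the coefficients of $q$. Return $q$ and $e$.

**Theorem 4.2.2.** *Let $p$ be $k$-saturated and let $\nu$ be $2k\omega$-nondegenerate. On the moments of $(p,\nu)$, Algorithm 4.2.1 returns $q$ and $e$ satisfying (2). It uses $O(B^8)$ operations, where $B=\binom{d+k}{k}$.*

*Proof.* **I)** By saturation and Lemma 2.2.1(i), the matrix in Step 1 has rank $N$, and the polynomials $b_i\circ p$ form a basis of $\mathcal P_D$. Formula (4) is the orthogonal projection onto $\mathcal P_D$ in $L^2(\nu)$, so it is exact on that space. The same lemma justifies Step 3, since $\mathcal P_D\mathcal P_D=\mathcal P_{2D}$.

**II)** By Proposition 4.1.1, $L_j=w_j\cdot\nabla$ for a basis $w_1,\dots,w_r$ of $\mathbb R^r$. The system in Step 6 prescribes the gradient and the mean of $u_i$. Its unique solution is the centered affine function whose linear part is the $i$-th element of the dual basis. Hence $u=(u_1,\dots,u_r)$ is an invertible affine map, and $e\circ p=u$. The products $u^\alpha$ with $|\alpha|\le\omega$ form a basis of $\mathcal P_\omega$, so Step 7 gives $q\circ u=p$. This argument is valid for every choice of nonzero pivots.

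**III)** We have $N\le B$ and $d\le B$. The largest system is that of Step 4, with $N^2$ unknowns and $O(N^4)$ equations. It can be formed and solved in $O(N^8)$ operations. ∎

*Proof of Theorem 1.1.1.* Take $k=k_+$ and draw $N_{2k\omega}\le B^2$ samples. Their empirical moments are the exact moments of $(p,\nu)$, where $\nu$ is the empirical measure of the latent vectors. By Corollary 3.3.1 and Lemma 2.2.1(ii), Theorem 4.2.2 applies almost surely. There are at most $B^4$ moments to compute, and $B\le(d+1)^{k_+}=d^{O(\kappa)}$. ∎

The same proof applies to the networks of Corollary 3.1.3, with $k=4m$. The algorithm also gives uniqueness against competitors that need not be generic.

**Corollary 4.2.3.** *Let $p$ be $k$-saturated, let $p'$ be any decoder, and let $\nu,\nu'$ be $2k\omega$-nondegenerate. If $(p,\nu)$ and $(p',\nu')$ have the same moments up to order $4k$, then $p'=p\circ u$ for an invertible affine map $u$.*

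*Proof.* The matrices in Step 1 coincide and have rank $N_{k\omega}$, so $p'$ is also $k$-saturated. The algorithm returns the same $q$ for both models. ∎

## 5. Sample Complexity under Gaussian Noise

### 5.1. Stability and Upper Bound

**Proposition 5.1.1.** *Under the assumptions of Theorem 4.2.2, there are $K_0,\eta_0>0$, depending on $(p,\nu,k)$, with the following property. If each input moment is changed by at most $\eta\le\eta_0$, then the output $\tilde q$ satisfies $\operatorname{err}(\tilde q,p)\le K_0\eta$.*

*Proof.* Call a sequence of pivot positions *valid* if all its pivots are nonzero when it is imposed on the exact moments. There are finitely many valid sequences. Along each of them, every intermediate quantity is a rational function of the input that is regular at the exact moments. It therefore changes by $O(\eta)$.

We claim that, for small $\eta$, the perturbed run follows a valid sequence. Suppose that its choices so far are valid, and consider the next pivot. In the exact run with the same choices, the remaining submatrix is nonzero, because the prescribed rank has not yet been reached. The perturbed submatrix differs from it by $O(\eta)$. For small $\eta$, its largest entry thus lies at a position where the exact entry is nonzero. Only finitely many situations can arise, so one threshold $\eta_0$ serves for all of them.

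Consequently $\tilde q=q+O(\eta)$, where $q\circ u=p$ and the pair $(q,u)$ belongs to a fixed finite set. This gives $\|\tilde q\circ u-p\|=O(\eta)$. ∎

*Proof of Theorem 1.1.2(A).* Take $k=k_+$. We remove the noise from the moments with Hermite polynomials, as in [WY20]. For $y=p(x)+\sigma\xi$ and $|\alpha|\le4k$, the statistic

$$H_\alpha(y)=\prod_{a=1}^d\sigma^{\alpha_a}\operatorname{He}_{\alpha_a}(y_a/\sigma)$$

has conditional mean $p(x)^\alpha$ given $x$. It is a homogeneous polynomial of degree $|\alpha|$ in $(y,\sigma)$. Since $p(x)$ is bounded and $\sigma\ge1$, its variance is $O(\sigma^{8k})$.

By Chebyshev's inequality and a union bound, all the sample averages are within $\eta$ of the exact moments, except with probability $O(\sigma^{8k}/(n\eta^2))$. Take $\eta=\varepsilon\min\{\eta_0,1/K_0\}$ and apply Proposition 5.1.1 with $\nu=\mu$. ∎

### 5.2. Moment Matching and Lower Bound

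**Proposition 5.2.1.** *Let $p$ be $k$-free, and let $\mu$ be compactly supported with a density. For every decoder $p'$ sufficiently close to $p$, there is a probability measure $\mu'$ with $\frac12\le d\mu'/d\mu\le2$ such that $(p',\mu')$ and $(p,\mu)$ have the same moments up to order $k$.*

*Proof.* Let $b(y)$ be the vector of all monomials of degree at most $k$, and define

$$v(p')=\int b(p'(x))\,d\mu(x),\qquad M(p')=\int b(p'(x))\,b(p'(x))^\top d\mu(x).$$

By freeness and Lemma 2.2.1(i), $M(p)$ is invertible. So is $M(p')$ for $p'$ near $p$. Set

$$w(x)=1+b(p'(x))^\top M(p')^{-1}\big(v(p)-v(p')\big).$$

Then $\int b(p'(x))\,w(x)\,d\mu(x)=v(p)$. The constant monomial gives $\int w\,d\mu=1$. As $p'\to p$, the function $w$ tends to $1$ uniformly on the support of $\mu$. Take $\mu'=w\mu$. ∎

**Lemma 5.2.2.** *Let $p$ be $k$-saturated, and suppose that $p'\ne p\circ h$ for every affine map $h$. Then there is $\varepsilon_0>0$ such that no decoder $q$ satisfies both $\operatorname{err}(q,p)\le\varepsilon_0$ and $\operatorname{err}(q,p')\le\varepsilon_0$.*

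*Proof.* Otherwise there are decoders $p_j\to p$ and affine maps $h_j$ with $p_j\circ h_j\to p'$. The maps $S_k(p_j)$ converge to the surjection $S_k(p)$. For large $j$ they therefore have right inverses that converge. This gives encoders $e_j\to e$ of degree at most $k$ with $e_j\circ p_j=\mathrm{id}$.

It follows that $h_j=e_j\circ(p_j\circ h_j)$ converges to a map $h$, which is affine. Then $p'=p\circ h$, a contradiction. ∎

*Proof of Theorem 1.1.2(B).* By Corollary 3.3.1 we may assume that $p$ is $k_-$-free and $k_+$-saturated. The decoders $p\circ h$, with $h$ affine, form a null set, because they depend polynomially on $r(r+1)<dN_\omega$ parameters. Choose $p'$ outside this set and close to $p$. Take $\mu'$ from Proposition 5.2.1 and $\varepsilon_0$ from Lemma 5.2.2.

Let $P_\sigma$ and $P'_\sigma$ be the laws of one noisy observation under the two models. An estimator as in (B) distinguishes their $n$-fold products, which must then be at total variation distance at least $1/3$. By Pinsker's inequality and Lemma B.1, there is a constant $R$ such that, for $\sigma\ge R$,

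$$\frac29\le n\,\mathrm{KL}(P'_\sigma\|P_\sigma)\le n\,\chi^2(P'_\sigma\|P_\sigma)\le18\,n\,(R/\sigma)^{2k_-+2}.$$

Since $2k_-+2\ge\kappa/(8\omega)$, the claim follows for $\sigma\ge R$. Decreasing $c$ covers $1\le\sigma\le R$. ∎

## 6. Arithmetic Complexity and Refutation

### 6.1. A Reduction from Random Polynomial Systems

Consider systems $g(z)=y$ of $d$ equations of degree at most $\omega$ in $r-1$ unknowns, over a finite field.

**Definition 6.1.1.** A *refuter* is a polynomial $Q(g,y,w)$ in the coefficients of $g$, the vector $y$, and auxiliary variables $w$, with two properties. It vanishes whenever the system has a solution. It is nonzero with probability at least $0.99$ when all its arguments are uniformly random.

A refuter distinguishes planted systems from random ones. For $\omega=2$, this is the decisional multivariate quadratic (MQ) problem of cryptography. The best methods we know over large fields are of XL or Gröbner basis type [CKPS00, BFSY05]. They work in degree of order $r^2/d$, and their cost is exponential in that degree.

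We ask very little of the learning algorithm. Say that its outputs $\hat x_1,\dots,\hat x_n\in\mathbb R^r$ *weakly recover* the latent vectors $x_1,\dots,x_n$ if affine regression on the $\hat x_i$ explains at least half of the empirical variance of each latent coordinate.

**Theorem 6.1.2.** *Let $r\ge2$ and $n>4(r+1)$, and draw the coefficients of $p$ from any fixed density. Consider an algorithm, possibly using fair coins, that halts within $T$ steps on every input in $(\mathbb R^d)^n$. Suppose that, for every nondegenerate Gaussian latent law, it weakly recovers the latent vectors with probability at least $1/2$.*

*Then, over some prime field, there is a refuter computed by an arithmetic circuit of size $S=O(T+n^3+ndN_\omega)$. The prime has $O(S)$ bits.*

*Proof.* We use the classical generic-path argument for computation trees; see [BCS97].

**I)** Append $O(n^3)$ steps of Gram–Schmidt orthogonalization, without normalization. They compute the orthogonal projector $\Pi$ of $\mathbb R^n$ onto the span of the constant vector and the $r$ output coordinates. Its rank is at most $r+1$.

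Along each computation path, represent every register as a quotient of two integer polynomials in the input $Y$. These polynomials have division-free circuits of size $O(T+n^3)$. Let $\mathcal F$ be the finite set of those that are not identically zero, taken over all paths and coin outcomes.

Fix the coins. At an input where no member of $\mathcal F$ vanishes, every sign test has a locally constant outcome. Hence $\Pi$ is continuous at that input.

**II)** Let the latent vectors be $x_i=(z_i,t\zeta_i)$, where $z_i\in\mathbb R^{r-1}$ and $\zeta_i\in\mathbb R$ are independent standard Gaussians. Let $Y_t$ be the resulting input. Then $Y_t\to Y_0=(g(z_1),\dots,g(z_n))$ as $t\to0$, where $g=p(\cdot,0)$.

We claim that some $F\in\mathcal F$ satisfies

$$F(g(z_1),\dots,g(z_n))=0\quad\text{identically in }g,z_1,\dots,z_n.\tag{5}$$

Suppose not. The variables $(g,z_1,\dots,z_n)$ have a joint density, so almost surely no member of $\mathcal F$ vanishes at $Y_0$. By I), $\Pi(Y_t)\to\Pi(Y_0)$ almost surely. The limit is independent of $\zeta=(\zeta_1,\dots,\zeta_n)$, so bounded convergence gives

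$$\lim_{t\to0}\mathbb E\frac{\|\Pi(Y_t)\zeta\|^2}{\|\zeta\|^2}\le\frac{r+1}{n}<\frac14.$$

On the other hand, weak recovery of the last coordinate implies $\|\zeta-\Pi(Y_t)\zeta\|^2\le\|\zeta\|^2/2$. The expectation is therefore at least $1/4$ for every $t>0$. This contradiction proves (5).

**III)** Define the integer polynomials

$$F_j=F(g(z_1),\dots,g(z_j),y_{j+1},\dots,y_n).$$

We have $F_0\ne0$ and $F_n=0$. Let $j$ be the first index with $F_j=0$, and put $Q=F_{j-1}$. Regard $y_j$ as the right-hand side $y$, and the remaining variables other than $g$ as auxiliary.

The polynomial $Q$ is nonzero and has a circuit of the stated size $S$. Since $F_j=0$ is an identity over $\mathbb Z$, the polynomial $Q$ vanishes on solvable systems over every field.

**IV)** The degree of $Q$ is at most $2^S$, and its coefficients are at most $2^{2^S}$ in absolute value. A fixed nonzero coefficient thus has at most $2^S$ prime divisors. Among the first $2^S+1$ primes above $100\cdot2^S$, choose one that does not divide it. This prime has $O(S)$ bits. Over the corresponding field, the Schwartz–Zippel lemma shows that $Q$ vanishes at a uniform point with probability at most $1/100$. ∎

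### 6.2. Conditional Optimality

Fix $\omega$, and assume that refuters over prime fields require circuits of size $2^{\Omega(\kappa)}$. For $\omega=2$ this follows from a non-uniform, large-field form of the exponential MQ assumption, which is unproved. Theorem 6.1.2 then gives $T\ge2^{\Omega(\kappa)}$ whenever $\kappa/\log d\to\infty$. Theorem 1.1.1 achieves $T\le2^{O(\kappa\log d)}$, with exact recovery.

The reduction applies to the model of Section 2.2 and to running times that do not depend on the latent law. It does not exclude faster numerical methods for known or well-conditioned latent laws.

# Appendix

## A. Sparse Graphs with Long Paths

*Proof of Lemma 3.1.1.* Graphs of this kind are constructed in [AC88]. To obtain explicit constants, we use the depth-first search argument of [BKS12].

**I)** Draw $33m$ independent uniform ordered pairs of vertices from a set of size $4m$. Use them as edges, discarding loops. One pair joins two given disjoint sets of size $m$ with probability $1/8$. There are at most $3^{4m}$ choices of two such sets, and $3^4(7/8)^{33}<1$. Hence, for some outcome, any two disjoint sets of size $m$ are joined by an edge.

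**II)** Run depth-first search on a subgraph induced by at least $3m+1$ vertices. At all times the stack forms a path, and no edge joins a finished vertex to an unvisited one. Each step lowers the difference between the numbers of unvisited and finished vertices by one. These numbers are therefore equal at some time, and by I) both are then smaller than $m$. At that time the stack contains at least $m+3$ vertices. ∎

## B. Gaussian Smoothing of Matching Moments

The following estimate is standard; compare [WY20, BBK+23].

**Lemma B.1.** *Let $Z$ and $Z'$ be random vectors with the same moments up to order $k$, both supported in the ball of radius $R$ around $\mathbb EZ$. Let $P_\sigma$ and $P'_\sigma$ be their laws after adding independent $N(0,\sigma^2I)$ noise. If $\sigma\ge R$, then*

$$\chi^2(P'_\sigma\|P_\sigma)\le18\,(R/\sigma)^{2k+2}.$$

*Proof.* Translate both vectors so that $\mathbb EZ=0$, and put $\theta=Z/\sigma$ and $\theta'=Z'/\sigma$. Let $\gamma$ be the standard Gaussian measure. After rescaling, $P_\sigma$ has density

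$$f(v)=\mathbb E\exp\big(\langle v,\theta\rangle-\|\theta\|^2/2\big)$$

with respect to $\gamma$. Define $\tilde f$ from $\theta'$ in the same way. Jensen's inequality gives $f\ge e^{-1/2}$.

For fixed vectors $a$ and $b$, we have $\int e^{\langle v,a\rangle-\|a\|^2/2}\,e^{\langle v,b\rangle-\|b\|^2/2}\,d\gamma(v)=e^{\langle a,b\rangle}$. Expanding the last exponential gives

$$\int(f-\tilde f)^2d\gamma=\sum_{j>k}\frac{\|\mathbb E\,\theta^{\otimes j}-\mathbb E\,\theta'^{\otimes j}\|^2}{j!}\le4e\,(R/\sigma)^{2k+2}.$$

The claim follows because $4e^{3/2}<18$. ∎
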